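\documentclass[10pt,a4paper]{article}
\usepackage[top=60pt,bottom=60pt,left=78pt,right=78pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\SCD}{\mathit{SCD}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Qbar}{\overline{Q}}
\newcommand{\yb}{\bar y}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\avd}{\frac1m\sum_d}
\newcommand{\T}[1]{\medskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Sharp Delay Bounds for Stochastic Coordination\\ with Geometric Service Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster with many entry points needs dispatchers that balance the load without communicating. Goren, Vargaftik and Moses proposed stochastically coordinated dispatching ($\SCD$) for this task and proved that it is stable. This paper analyzes its delay. Consider $n$ servers with geometric service and rates $\mu_s$ in a fixed positive range, fed by $m=O(n)$ dispatchers with Poisson arrivals of rate $O(n/m)$ each. Let $\rho$ be the load, $\eps$ the spare capacity, and $V$ the total variance of arrivals and service in a round. We prove that the least possible mean number of queued jobs, even for a centralized policy, is
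\[
\frac{V}{2\eps}+\sum_s\frac1{\ln(1+1/\mu_s)}\cdot\ln\min\Big\{n,\frac1{1-\rho}\Big\}+O(n),
\]
and that $\SCD$ attains this expression when it is run with $1/\ln(1+1/\mu_s)$ in place of $\mu_s$. Its mean response time is then within an additive constant of optimal, uniformly in $n$, $m$ and $\rho\in[1/2,1)$. If all rates are at least $1$, unmodified $\SCD$ loses at most a factor $1/\ln2$ in the logarithmic term. We also sharpen the original stability bound assuming only finite variances.
\end{abstract}

\section{Introduction}

In a large cluster, jobs enter through several dispatchers, and each dispatcher must choose a server at once. If all of them see the same queues and pick the shortest, they overload it together. Goren, Vargaftik and Moses~\cite{GVM} avoid this herding in heterogeneous systems by \emph{stochastically coordinated dispatching} ($\SCD$). Each dispatcher estimates the total number of arrivals, and draws destinations from the distribution that would best balance that many jobs. In their simulations, $\SCD$ has shorter response times than ten competing policies.

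The queueing guarantee proved in~\cite{GVM} is strong stability. For $n$ servers with bounded rates and $m=O(n)$ equally loaded Poisson dispatchers at load $\rho\ge1/2$, the proof bounds the mean number of queued jobs by a quantity of order $n^4/(m(1-\rho))$. This leaves open how much delay is lost because the dispatchers act independently.

We show that in such systems, with geometric service as in the simulations of~\cite{GVM}, the loss need only be a constant number of rounds. The mean number of queued jobs under $\SCD$ is
\[
O\Big(\frac1{1-\rho}+n+n\ln\min\Big\{n,\frac1{1-\rho}\Big\}\Big).
\]
The first term would be present even if all servers shared one queue. The logarithmic term is the stock of jobs that each server needs in order to stay busy in a round in which it is unusually fast. We determine the optimal coefficients of both terms. The right stock depends on the tail of a server's service distribution rather than on its mean, so the weights used by $\SCD$ are not quite the best ones. With corrected weights, $\SCD$ is within $O(n)$ jobs of a central scheduler that may rearrange all waiting jobs in every round. The constant does not depend on $n$, $m$ or $\rho$.

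These results extend to other concentrated arrival processes and to service distributions with geometric-type tails (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Under the weaker finite-variance assumptions of~\cite{GVM}, we replace a factor $n(n-1)$ in their bound by at most $3+2m/n$. For fixed $n$ and $m$ and uniformly square-integrable arrivals, we also prove that $\SCD$ is optimal in heavy traffic (Theorem~\ref{thm:var}).

\subsection{Related work}

Choosing dispatching probabilities so as to level the expected loads goes back to Dahlin~\cite{Dahlin}. Stochastic coordination was introduced for homogeneous servers in~\cite{TWF} and extended in~\cite{GVM}, whose model and policy we study.

For slotted systems with fixed $n$, the drift method of Eryilmaz and Srikant~\cite{ES} shows that join-the-shortest-queue ($JSQ$) matches a single pooled queue to first order as the spare capacity $\eps$ vanishes. Hurtado-Lange, Varma and Maguluri~\cite{HVM} reduce the additive error to $O(\log(1/\eps))$. Closest to our setting, Zhou, Shroff and Wierman~\cite{ZSW} prove first-order optimality for a class of multi-dispatcher policies under light tails. Luo and Zubeldia~\cite{LZ2} treat policies that compare scaled queue-lengths.

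When $n$ grows, the first-order results known to us for slotted systems require very high loads. They assume $1-\rho=n^{-x}$ with $x>4$ in~\cite{HM,ZS}, and $\eps=o(n^{-11})$ in~\cite{LZ1}. The policies there send a whole batch to one queue, whereas $\SCD$ splits it. For geometric service, Corollary~\ref{cor:geo} covers every load. It shows that $\SCD$ attains the pooled value for all $x>1$, and that no policy attains it for $x\le1$. Precise many-server limits are available in continuous time~\cite{GW,You,BMT}. In those models the queues are inspected anew for each job, so herding does not arise.

Our proofs use several existing ideas. The unused-service identity is from the drift method~\cite{ES}. The two-sided exponential potential is due to Peres, Talwar and Wieder~\cite{PTW}, and Berenbrink et al.~\cite{BFK} applied it to batches with departures. Using one such potential to prove concentration of another, and raising the exponent in stages, both have precedents in work of Los and Sauerwald~\cite{LS}. Logarithmic safety stocks are familiar from heavy-traffic control~\cite{BW}. What is new here is an analysis of uncoordinated dispatchers that reaches the exact tail exponent, uniformly in the size and load of the system.

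\section{Model}\label{sec:model}

There are $n$ servers, indexed by $s$, and $m$ dispatchers, indexed by $d$. At the start of a round all dispatchers see the queue-lengths $q_s$. Dispatcher $d$ receives $a^{(d)}$ jobs and forwards them. Server $s$ receives $\bar a_s$ jobs in total and can then complete $c_s$ jobs. The nonnegative integers $a^{(d)}$ and $c_s$ are mutually independent and i.i.d.\ over rounds, with $\mu_s=\E c_s>0$ and finite second moments $\sigma_d=\E(a^{(d)})^2$ and $\varphi_s=\E c_s^2$. The initial state is fixed. A prime on a function of the state denotes its value in the next round, so that
\[
q_s'=q_s+\bar a_s-c_s+u_s,\qquad u_s=(c_s-q_s-\bar a_s)_+ .
\]
Let $Q,A,C,U$ be the sums of the $q_s$, $a^{(d)}$, $c_s$ and $u_s$, and let $\xi=A-C$. Then $Q'=Q+\xi+U$. We write
\[
\lambda=\E A,\quad \mu=\E C,\quad \eps=\mu-\lambda>0,\quad \rho=\frac\lambda\mu,\quad V=\operatorname{Var}\xi,\quad k=\ln\min\Big\{n,\frac1{1-\rho}\Big\}.
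\]
The cost of a policy is $\Qbar=\limsup_T\frac1T\sum_{t<T}\E Q(t)$. By Little's law, $\Qbar/\lambda$ is the mean response time, not counting the round of arrival. Our benchmark $\OPT$ is the infimum of $\Qbar$ over all \emph{centralized} policies. Such a policy knows the past and the current arrivals, and may place all $Q+A$ jobs as it wishes before the $c_s$ are revealed.

\T{The policy.} Fix positive weights $b_s$ and let $B=\sum_sb_s$. Under $\SCD_b$, a dispatcher with $a^{(d)}\ge1$ estimates the total arrivals by $\hat a=m\,a^{(d)}$. It sends each job independently according to a probability vector $p$ that minimizes
\begin{equation}\label{eq:obj}
(\hat a-1)\sum_s\frac{p_s^2}{b_s}+\sum_s\frac{2q_s+1}{b_s}\,p_s ,
\end{equation}
with ties broken by a fixed rule. For $b_s=\mu_s$ this is $\SCD$, since the objective in~\cite{GVM} differs from~\eqref{eq:obj} by a constant. The algorithm of~\cite{GVM} computes $p$ for any weights. Multiplying all weights by the same number does not change the policy.

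\medskip
Bounds that are uniform in the size of the system need some uniformity in its parameters.

\begin{definition}\label{def:reg}
For $\Gamma\ge1$, a system is \emph{$\Gamma$-regular} if
\begin{enumerate}
\item[(R1)] $1/\Gamma\le\mu_s\le\Gamma$ and $\Pr(c_s\ge j)\le\Gamma e^{-j/\Gamma}$ for all $s$ and $j\in\mathbb N$, and $V\ge n/\Gamma$;
\item[(R2)] $\E\exp\big(|A-\lambda|/(\Gamma\sqrt n)\big)\le\Gamma$;
\item[(R3)] $m\sum_d\sigma_d\le\Gamma n^2$.
\end{enumerate}
\end{definition}

Condition (R3) says that the estimates $\hat a$ have root mean square $O(n)$. Throughout, $K$ denotes a positive constant that depends only on $\Gamma$ and may change from line to line.

\section{Delay Guarantees}\label{sec:results}

\begin{theorem}\label{thm:upper}
Consider a $\Gamma$-regular system and weights $b_s\in[1/\Gamma,\Gamma]$ such that every server satisfies
\begin{equation}\label{eq:uptail}
\Pr(c_s\ge j)\le\Gamma e^{-j/b_s}\qquad(j\in\mathbb N).
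\end{equation}
Then, at every load $\rho<1$,
\[
\Qbar(\SCD_b)\le\frac V{2\eps}+Bk+Kn .
\]
\end{theorem}

The weights $b_s=\Gamma^2\mu_s$ meet these hypotheses with $\Gamma^3$ in place of $\Gamma$. Hence $\Qbar(\SCD)\le V/(2\eps)+Kn(1+k)$ in every regular system. The next theorem shows when the coefficient $B$ is exact.

\begin{theorem}\label{thm:lower}
Consider a $\Gamma$-regular system, weights $b_s\in[1/\Gamma,\Gamma]$, and the condition
\begin{equation}\label{eq:lowtail}
\Pr(c_s\ge j)\ge\Gamma^{-1}e^{-j/b_s}\qquad(j\in\mathbb N).
\end{equation}
\begin{enumerate}
\item[(a)] If every server satisfies~\eqref{eq:lowtail}, then $\OPT\ge V/(2\eps)+Bk-Kn$.
\item[(b)] If at least $n/\Gamma$ servers satisfy~\eqref{eq:lowtail}, then $\Qbar(\SCD_b)\ge V/(2\eps)+Bk-Kn$.
\end{enumerate}
\end{theorem}

Thus $\Qbar(\SCD_b)\le\OPT+Kn$ whenever all servers satisfy both tail conditions. For the distributions simulated in~\cite{GVM} we obtain the following.

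\begin{corollary}\label{cor:geo}
Let $c_s$ be geometric on $\{0,1,\dots\}$ with mean $\mu_s\in[1/\Gamma,\Gamma]$. Let $m\le\Gamma n$, and let each $a^{(d)}$ be Poisson with mean at most $\Gamma n/m$. Put
\[
b_s^*=\frac1{\ln(1+1/\mu_s)},\qquad B^*=\sum_sb^*_s,\qquad r=\frac1{\mu_{\min}\ln(1+1/\mu_{\min})}.
\]
\begin{enumerate}
\item[(a)] Both $\OPT$ and $\Qbar(\SCD_{b^*})$ are within $Kn$ of $V/(2\eps)+B^*k$. For $\rho\ge1/2$, the mean response time of $\SCD_{b^*}$ is within $K$ rounds of optimal.
\item[(b)] $\Qbar(\SCD)\le V/(2\eps)+r\mu k+Kn$, and consequently $\Qbar(\SCD)\le r\cdot\OPT+Kn$. The first bound is tight up to $Kn$ if at least $n/\Gamma$ servers have rate $\mu_{\min}$. If $\mu_{\min}\ge1$, then $r\le1/\ln2$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\Pr(c_s\ge j)=e^{-j/b_s^*}$, $V\ge\mu$, $\E e^{\pm(A-\lambda)/\sqrt n}\le e^{\lambda/n}$ and $m\sum_d\sigma_d\le m\lambda+\Gamma n\lambda$. So the system is regular with a parameter that depends only on $\Gamma$, and (a) follows from the two theorems. Since $x\ln(1+1/x)$ increases to $1$, we have $\mu_s\le b_s^*\le r\mu_s$, with equality on the right when $\mu_s=\mu_{\min}$. Applying the theorems with $b_s=r\mu_s$ gives (b).
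\end{proof}

For example, if half of the servers have rate $1$ and half have rate $10$, the logarithmic term is about $7.93\,nk$ under $\SCD$ and $5.97\,nk$ under $\SCD_{b^*}$. The change of weights is therefore necessary for an additive guarantee.

Our last theorem does not assume regularity.

\begin{theorem}\label{thm:var}
\begin{enumerate}
\item[(a)] In every system of Section~\ref{sec:model},
\[
\Qbar(\SCD)\le\frac\mu{2\eps}\Big(\sum_s\frac{\varphi_s}{\mu_s}+\frac{3\lambda}{\mu_{\min}}+\frac{2m}\mu\sum_d\sigma_d\Big).
\]
\item[(b)] Fix $n$, $m$ and the service distributions. Let the arrival distributions vary so that $\eps\to0$ and $A^2$ is uniformly integrable. Then both $\Qbar(\SCD)$ and $\OPT$ equal $V/(2\eps)+o(1/\eps)$.
\end{enumerate}
\end{theorem}

The last two terms in (a) add up to at most $(3+2m/n)\sum_d\sigma_d/\mu_{\min}$. The bound in~\cite[Appendix~D]{GVM} has $\big(\E A^2+n(n-1)\sum_d\sigma_d\big)/\mu_{\min}$ in their place.

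\section{Dispatching as an Average of Fillings}\label{sec:fill}

We measure each queue in units of its weight. Define
\[
w_s=\frac{b_s}B,\qquad \pi_s=\frac{\mu_s}\mu,\qquad y_s=\frac{q_s}{b_s},\qquad \yb=\sum_sw_sy_s=\frac QB,\qquad z_s=y_s-\yb .
\]
The \emph{deficit} of server $s$ is $D_s=(-z_s)_+$.

\subsection{The level of a dispatcher}

For a given dispatcher let $h=\hat a/B$ and $x_s=\hat a\,p_s/b_s$, with $h=0$ and $x=0$ if it has no jobs. The vector $x$ is the expected load that $\hat a$ jobs would add, and $\sum_sw_sx_s=h$. We call $L=\min_s(y_s+x_s)$ the dispatcher's \emph{level}. Averaging with the weights $w_s$ shows that $L\le\yb+h$.

\begin{lemma}\label{lem:fill}
If $x_s>0$, then $y_s+x_s\le L+1/b_{\min}$.
\end{lemma}

\begin{proof}
Half the derivative of~\eqref{eq:obj} with respect to $p_s$ is $y_s+x_s+(\frac12-p_s)/b_s$. At a minimizer, this quantity takes its least value at every server with $p_s>0$. Its last term has absolute value at most $1/(2b_{\min})$.
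\end{proof}

Let $a=(a^{(d)})_d$, and attach an index $d$ to the quantities above. Then $\avd h_d=A/B$, and
\begin{equation}\label{eq:avg}
g_s:=\frac{\E[\bar a_s\mid q,a]}{b_s}=\avd x_s^{(d)} .
\end{equation}
So the expected assignment is an average of $m$ fillings, however much the estimates disagree. This will let us treat the dispatchers one at a time, by convexity. Given $(q,a)$, the variable $\bar a_s$ is a sum of independent Bernoulli variables. Its variance is at most $b_sg_s$, and for real $t$,
\begin{equation}\label{eq:mgf}
\E[e^{t\bar a_s/b_s}\mid q,a]\le\exp\big(g_sb_s(e^{t/b_s}-1)\big).
\end{equation}

\subsection{Stability}

\begin{lemma}\label{lem:quad}
Let $S=\sum_sq_s^2/b_s$, $y_\pi=\sum_s\pi_sy_s$ and $\chi=\max_s\pi_s/w_s$. Under $\SCD_b$,
\[
\E[S'\mid q]\le S-2\eps\,y_\pi+\sum_s\frac{\varphi_s}{b_s}+\frac{3\lambda}{b_{\min}}+\frac{2\chi m}B\sum_d\sigma_d .
\]
\end{lemma}

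\begin{proof}
From $(q_s')^2\le(q_s+\bar a_s)^2-2q_sc_s+c_s^2$ we get
\[
\E[S'\mid q,a]\le\sum_sb_s(y_s+g_s)^2+\frac A{b_{\min}}-2\mu y_\pi+\sum_s\frac{\varphi_s}{b_s}.
\]
Each level satisfies $L\le\sum_s\pi_s(y_s+x_s)\le y_\pi+\chi h$. By~\eqref{eq:avg}, convexity, the inequality $(y+x)^2\le y^2+2x(y+x)$ and Lemma~\ref{lem:fill},
\[
\sum_sb_s(y_s+g_s)^2\le S+\avd2Bh_d\Big(y_\pi+\chi h_d+\frac1{b_{\min}}\Big).
\]
Substitute $h_d=ma^{(d)}/B$ and take expectations.
\end{proof}

For $b_s=\mu_s$ we have $\chi=1$ and $y_\pi=Q/\mu$, so summing over rounds proves Theorem~\ref{thm:var}(a). In a regular system with weights in $[1/\Gamma,\Gamma]$ we have $\Gamma^{-4}\le\pi_s/w_s\le\Gamma^4$, and the same summation gives
\begin{equation}\label{eq:crude}
\Qbar(\SCD_b)\le Kn/(1-\rho).
\end{equation}

By Lemma~\ref{lem:quad}, the chain returns to a finite set in finite expected time and with finite expected accumulated cost. The Markov renewal-reward theorem therefore gives $\Qbar(\SCD_b)=\E Q<\infty$ under some stationary law. From now on we run $\SCD_b$ under that law. We use the standard \emph{comparison principle}~\cite[Chapter~14]{MT}: if finite nonnegative functions of the state satisfy $\E[F'\mid q]\le F-F_1+F_2$, then $\E F_1\le\E F_2$.

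Stationarity gives $\E U=\eps$. Next, $(Q')^2-Q^2=2Q\xi+\xi^2+2Q'U-U^2$. The right side is integrable, since $U\le C$ and $Q'\le Q+A$. An integrable difference of two identically distributed variables has mean zero, so
\begin{equation}\label{eq:id}
2\eps\,\E Q=V+\eps^2+2\,\E[Q'U]-\E U^2 .
\end{equation}
To prove Theorem~\ref{thm:upper} we must therefore show that little service is wasted when $\yb$ is well above $k$.

\section{Deriving the Exact Tail Exponent}\label{sec:tail}

In this section and the next, the system is $\Gamma$-regular and $b_s\in[1/\Gamma,\Gamma]$. We first bound an exponential moment of the deficits with a small exponent. We then show that a few typical rounds raise the exponent to the one in~\eqref{eq:uptail}.

\subsection{Typical arrivals}

Let $\nu=\mu/B\in[\Gamma^{-2},\Gamma^2]$, and fix
\[
\alpha=\frac1{4\Gamma^4},\qquad \tau=\frac1{64\Gamma^{10}},\qquad h_*=\frac{2\Gamma^3}\tau,\qquad \rho_0=1-\frac\tau{2\Gamma^2}.
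\]
We assume $\rho\ge\rho_0$ for the rest of this section. The following variables are independent of $q$:
\[
\beta=\frac{A-\mu}B,\qquad \omega=\frac{C-\mu}B,\qquad J=\frac{A+C}B,
\]
\[
R=\avd(h_d-h_*)_+,\qquad H=\avd\min\{h_d,h_*\}=\nu+\beta-R .
\]
We have $-\tau/2\le\E\beta\le0$, and (R3) gives $\E R\le\avd\E h_d^2/h_*\le\tau/2$.

Call a variable $X$ \emph{light} if $\E e^{|X|/K}\le K$. By (R1), (R2) and convexity, $c_s/b_s$, $C/B$ and $A/B$ are light. Hence so are the five variables above and their fixed linear combinations. For light $X,Y$ and $|t|\le1/K$, Taylor's formula gives
\begin{equation}\label{eq:light}
\E e^{tX}\le e^{t\E X+Kt^2},\qquad \E\big|(e^{tX}-1)Y\big|\le K|t| .
\end{equation}

Conditions (R1) and (R2), with independence of the servers, also give
\begin{equation}\label{eq:mom}
\|A-\lambda\|_{16}+\|C-\mu\|_{16}\le K\sqrt n .
\end{equation}
In particular $V\le Kn$. The variable $BR$ is a sum of $1$-Lipschitz functions of the independent $a^{(d)}$. Subtract an independent copy and expand the sixteenth power. Only even moments survive, and each is at most the corresponding moment for $A$. Therefore $\|R-\E R\|_{16}\le2\|A-\lambda\|_{16}/B$. Call the arrivals \emph{typical} if $|\beta|+R\le2\tau$. By Markov's inequality,
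\begin{equation}\label{eq:typ}
\Pr(\text{the arrivals are not typical})+\Pr(|\omega|>\tau)\le Kn^{-8}.
\end{equation}

\subsection{Balance with a small exponent}

For $\theta>0$ define
\[
P_\theta=\sum_sw_se^{\theta z_s},\qquad N_\theta=\sum_sw_se^{-\theta z_s},\qquad N^\pi_\theta=\sum_s\pi_se^{-\theta z_s}.
\]
To first order, a round of service adds $\theta\nu N^\pi_\theta$ to $N_\theta$. The next lemma shows that filling removes more than this, up to a multiple of $P_\theta$.

\begin{lemma}\label{lem:gain}
For a given dispatcher let $\ell=L-\yb$ and $G=\sum_sw_se^{-\theta z_s}(1-e^{-\theta x_s})$. Then
\begin{equation}\label{eq:level}
\theta h\,e^{-\theta(\ell+\Gamma)}\le G\le N_\theta .
\end{equation}
If $\theta$ is small enough in terms of $\Gamma$, then
\[
(1-\Gamma\theta)\,G\ge\theta\min\{h,h_*\}\,\big(N^\pi_\theta+\alpha N_\theta-P_\theta\big).
\]
\end{lemma}

\begin{proof}
Write $G=\sum_sw_se^{-\theta(z_s+x_s)}(e^{\theta x_s}-1)$. Lemma~\ref{lem:fill} and $e^{\theta x}-1\ge\theta x$ give the lower bound in~\eqref{eq:level}, and the upper bound is immediate.

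Let $M$ be a median of $z$ under the distribution $w$. Since $z$ has mean zero, its average over the upper half of this distribution is at least $-M$. Jensen's inequality gives $e^{-\theta M}\le2P_\theta$. The servers with $z_s\ge M$ have $\pi$-mass at least $2\alpha$, and all servers have $z_s+x_s\ge\ell$. Hence
\begin{align*}
N_\theta^\pi&\le\Gamma^4G+\sum_s\pi_se^{-\theta(z_s+x_s)}\le\Gamma^4G+(1-2\alpha)e^{-\theta\ell}+4\alpha P_\theta,\\
N_\theta&\le G+e^{-\theta\ell}.
\end{align*}
Thus $N^\pi_\theta+\alpha N_\theta-P_\theta\le(1-\alpha)e^{-\theta\ell}+2\Gamma^4G$. After multiplication by $\theta\min\{h,h_*\}$, the right side is at most $\big((1-\alpha)e^{\Gamma\theta}+2\Gamma^4h_*\theta\big)G$ by~\eqref{eq:level}. This is at most $(1-\Gamma\theta)G$ for small $\theta$.
\end{proof}

\begin{lemma}\label{lem:drift}
There are $\theta_0,\delta\in(0,1)$ and $\Lambda,K_0\ge1$, depending only on $\Gamma$, such that
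\[
\Phi=\big(N_{\theta_0}+\Lambda P_{\theta_0}\big)^{1/2}\qquad\text{and}\qquad\Psi=N_{\theta_0/16}+\Lambda P_{\theta_0/16}
\]
satisfy, in every state $q$,
\begin{enumerate}
\item[(a)] $\E[(\Phi')^2\mid q]\le(1-\delta)\Phi^2+K_0$;
\item[(b)] $\Pr\big(\Psi'>(1-\delta)\Psi+K_0\mid q\big)\le Kn^{-8}\Phi^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

Jensen's inequality gives
\begin{equation}\label{eq:jensen}
1\le\sum_sw_se^{\theta_0|z_s|/2}\le\Phi,\qquad \Psi\le K\Phi^{1/8}.
\end{equation}

\subsection{Balance near a given total load}

When $\eps$ is small, the states in which service is wasted are rare, and an unconditional bound on $\Phi$ says little about them. We therefore localize. A \emph{window} is a function $W:\mathbb R\to(0,1]$ whose logarithm is $\eta$-Lipschitz. We write $W$ for $W(\yb)$ and $W'$ for $W(\yb')$, so that $W'\le We^{\eta J}$. To choose $\eta$, put
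\[
f_0=\frac1{4\Gamma^2h_*},\qquad\gamma=1-\frac{f_0}{1+\Gamma}.
\]
Fix $\eta>0$, depending only on $\Gamma$, such that
\[
\eta\le\min\Big\{\frac{\theta_0}{16},\frac{1-\gamma}2\Big\}\qquad\text{and}\qquad\E e^{2\eta J}\le1+\frac\delta2 .
\]
Call a round \emph{good} if its arrivals are typical and it starts with $\Psi\le K_0/\delta+1$. This event is determined by $(q,a)$.

\begin{lemma}\label{lem:window}
For every window, in stationarity,
\[
\E[W\Phi]\le K\,\E W\qquad\text{and}\qquad\E\big[W'\one\{\text{the round is not good}\}\big]\le Kn^{-2}\,\E W .
\]
\end{lemma}

\begin{proof}
Cauchy--Schwarz and Lemma~\ref{lem:drift}(a) give $\E[W'\Phi'\mid q]\le(1-\delta/2)^{1/2}W\Phi+KW$. The comparison principle proves the first bound.

Let $F=(\Psi-K_0/\delta)_+$, and let $\mathcal E$ be the event in Lemma~\ref{lem:drift}(b). Outside $\mathcal E$ we have $F'\le(1-\delta)F$, and always $F'\le K(\Phi')^{1/8}$. H\"older's inequality with exponents $2,4,4$ gives
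\[
\E\big[e^{\eta J}(\Phi')^{1/8}\one_{\mathcal E}\mid q\big]\le K\Phi^{1/8}\,(n^{-8}\Phi^2)^{1/4}\le Kn^{-2}\Phi .
\]
Hence $\E[W'F'\mid q]\le(1-\delta/2)WF+Kn^{-2}W\Phi$, and so $\E[WF]\le Kn^{-2}\E W$. It follows that $\E[W'\one\{F>1\}]\le Kn^{-2}\E W$. By Cauchy--Schwarz and~\eqref{eq:typ}, arrivals that are not typical contribute at most $Kn^{-4}\E W$.
\end{proof}

\subsection{Raising the exponent}

In a good round, a fixed fraction of every large deficit is filled in expectation.

\begin{lemma}\label{lem:boot}
Assume~\eqref{eq:uptail}. If the round is good, then for every server $s$, window $W$ and $t\in[0,\gamma]$,
\begin{enumerate}
\item[(a)] $\E[u_s\mid q,a]\le Ke^{-\yb}e^{\gamma D_s}$;
\item[(b)] $\E[W'e^{tD_s'}\mid q,a]\le KWe^{\gamma tD_s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Typical arrivals have $H\ge\nu-2\tau\ge\nu/2$, so at least a fraction $f_0$ of the dispatchers have $h_d\ge\nu/4$. For each of them, \eqref{eq:level} with $\theta=\theta_0/16$ and $N_\theta\le\Psi\le K$ gives $\ell\ge-K$. Hence $x_s^{(d)}\ge\max\{0,\ell-z_s\}\ge D_s-K$. By~\eqref{eq:avg}, $g_s\ge f_0D_s-K$.

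Let $X_s=-z_s-\bar a_s/b_s$. For $t\in[0,1]$ we have $b_s(1-e^{-t/b_s})\ge t/(1+\Gamma)$, so~\eqref{eq:mgf} gives
\begin{equation}\label{eq:post}
\E[e^{tX_s}\mid q,a]\le\exp\Big(tD_s-\frac{tg_s}{1+\Gamma}\Big)\le Ke^{\gamma tD_s}.
\end{equation}
By~\eqref{eq:uptail}, $\E(c_s-j)_+\le Ke^{-j/b_s}$. Since $(q_s+\bar a_s)/b_s=\yb-X_s$, part (a) follows from~\eqref{eq:post} with $t=1$.

For (b), typical arrivals have $A/B\le K$. Thus $\yb'-y_s'\le X_s+c_s/b_s+K$, and
\[
W'e^{tD_s'}\le KWe^{\eta C/B}\big(1+e^{tc_s/b_s}e^{tX_s}\big).
\]
The services are independent of $X_s$ and of one another. As $\gamma+\eta\le(1+\gamma)/2$, condition~\eqref{eq:uptail} gives
$\E e^{tc_s/b_s+\eta C/B}\le\E e^{(\gamma+\eta)c_s/b_s}\,\E e^{\eta J}\le K$. Now apply~\eqref{eq:post}.
\end{proof}

\section{Combining the Estimates}\label{sec:combine}

We need one fact about the total queue that holds for every policy with $\Qbar<\infty$. Choose times $T_i\to\infty$ along which $\E Q(T_i)$ is bounded, and write $\av X=\lim_i T_i^{-1}\sum_{t<T_i}\E X(t)$. After passing to a subsequence, this limit exists for each of the finitely many variables needed below. By telescoping, $\av{f(Q')-f(Q)}=0$ for every Lipschitz $f$. In particular $\av U=\eps$. Also $\av Q\le\Qbar$. For stationary $\SCD_b$, the average $\av\cdot$ is the stationary expectation.

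\begin{lemma}\label{lem:anti}
For every policy with $\Qbar<\infty$, we have $\av{e^{-\eta|\yb-k|}}\le K\min\{1,\eps\}$.
\end{lemma}

\begin{proof}
We may assume $\eps\le1$. Let $f$ have second derivative $e^{-\eta|x-k|}$ and first derivative $\dot f$ with values in $[-2/\eta,0]$. Taylor's formula gives
\[
f(\yb')-f(\yb)\ge\dot f(\yb)\frac\xi B+\frac{\xi^2}{2B^2}e^{-\eta|\xi|/B}e^{-\eta|\yb-k|}-\frac{2U}{\eta B}.
\]
The variable $\xi$ is independent of $\yb$ and has mean $-\eps$, so the first term has nonnegative mean. By Jensen's inequality, (R1) and~\eqref{eq:mom},
\[
\E\big[\xi^2e^{-\eta|\xi|/B}\big]\ge\E\xi^2\cdot\exp\Big(-\frac{\eta\,\E|\xi|^3}{B\,\E\xi^2}\Big)\ge\frac nK .
\]
Averaging gives $\av{e^{-\eta|\yb-k|}}\le KB\eps/n\le K\eps$.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\rho<\rho_0$, the claim follows from~\eqref{eq:crude}. Let $\rho\ge\rho_0$ and $Z=U(\yb'-k)_+$. Since $\E[Q'U]\le Bk\eps+B\,\E Z$, identity~\eqref{eq:id} gives
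\[
\E Q\le\frac V{2\eps}+\frac\eps2+Bk+\frac B\eps\,\E Z .
\]
It suffices to prove $\E Z\le K\eps$. We use the window $W=e^{-\eta|\yb-k|}$. Fix an integer $j\ge1$, depending only on $\Gamma$, with $\gamma^{j+1}\le\theta_0/2$. Evaluate $Z$ in round $j$, and let $\mathcal G$ be the event that rounds $0,\dots,j$ are all good.

\T{On $\mathcal G$.} Here $\yb'\le\yb+K$. Since $\eta\le1/2$, the function $(x+K)_+e^{-x}$ is at most a constant times $e^{-\eta|x|}$. Lemma~\ref{lem:boot}(a) therefore gives
\[
\E[Z\one_{\mathcal G}]\le Ke^{-k}\sum_s\E\big[We^{\gamma D_s}\one\{\text{rounds }0,\dots,j-1\text{ are good}\}\big],
\]
with $W$ and $D_s$ taken at the start of round $j$. Apply Lemma~\ref{lem:boot}(b) to rounds $j-1,\dots,0$ in turn. Each application multiplies the exponent by $\gamma$ and costs a constant factor. By~\eqref{eq:jensen} and Lemma~\ref{lem:window},
\[
\E[Z\one_{\mathcal G}]\le Ke^{-k}\sum_s\E\big[We^{\theta_0D_s/2}\big]\le Kne^{-k}\,\E W .
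\]
Now $ne^{-k}=\max\{1,n(1-\rho)\}\le\Gamma\max\{1,\eps\}$. By Lemma~\ref{lem:anti}, the right side is at most $K\eps$.

\T{Outside $\mathcal G$.} If $u_s>0$, then $q_s'=0$ and so $D_s'=\yb'\ge(\yb'-k)_+$. Together with $u_s\le c_s$ and $x\le e^{\eta x}/\eta$, this gives
\[
Z\le W'Y/\eta,\qquad\text{where }Y=\sum_sc_se^{2\eta D_s'} .
\]
By~\eqref{eq:jensen} and $8\eta\le\theta_0/2$,
\[
Y^2\le n\sum_s\big(c_s^4+e^{8\eta D_s'}\big)\le n\sum_sc_s^4+Kn^2\Phi' .
\]
We have $\E[W'c_s^4]\le\E W\cdot\E[e^{\eta J}c_s^4]\le K\,\E W$ and $\E[W'\Phi']=\E[W\Phi]\le K\,\E W$. Thus $\E[W'Y^2]\le Kn^2\,\E W$.

On the other hand, $\E[W'\one_{\mathcal G^c}]\le Kn^{-2}\,\E W$. This follows from Lemma~\ref{lem:window} and a union bound over the $j+1$ rounds, since each later round multiplies the expectation by at most $\E e^{\eta J}\le2$. By Cauchy--Schwarz and Lemma~\ref{lem:anti}, $\E[Z\one_{\mathcal G^c}]\le K\,\E W\le K\eps$.
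\end{proof}

\subsection{The lower bounds}

The next lemma shows that the cost of the stock adds to the cost of the pooled queue.

\begin{lemma}\label{lem:crit}
If a policy with $\Qbar<\infty$ satisfies $\av{(k-\yb)_+}\le K$ and $\av{\one\{\yb\le k\}}\le K\eps$, then $\Qbar\ge V/(2\eps)+Bk-Kn$, with a larger constant $K$.
\end{lemma}

\begin{proof}
Let $x=Q-Bk$. The first assumption gives $\av Q\ge Bk+\av{x_+}-Kn$. If $\eps\ge1$, then $V/(2\eps)\le Kn$ and we are done. So let $\eps<1$.

For $t>0$, let $f$ be the continuously differentiable function that vanishes on $(-\infty,0]$ and has second derivative $e^{-tx}$ for $x>0$. It is convex and Lipschitz, with $0\le\dot f(x)\le x_+$. As $U\ge0$,
\[
f(x+\xi+U)-f(x)\ge\dot f(x)\,\xi+\frac{\xi^2}2\Big(1-t(x_++|\xi|)-\one\{x\le|\xi|\}\Big).
\]
This is convexity when $x\le|\xi|$ and Taylor's formula otherwise. We have $\one\{x\le|\xi|\}\le e^{\eta J}e^{-\eta(\yb-k)_+}$, and $\E[\xi^2e^{\eta J}]\le Kn$ by~\eqref{eq:mom}. Lemma~\ref{lem:anti} and the second assumption give $\av{e^{-\eta(\yb-k)_+}}\le K\eps$. Averaging and letting $t\to0$, we obtain $0\ge-\eps\av{x_+}+V/2-Kn\eps$, as required.
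\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Note that $\eps e^k/n\le\min\{\eps,\Gamma\}$.

(a) Take any centralized policy with $\Qbar<\infty$. Suppose that it leaves $j_s$ jobs at server $s$ before service, so that $\sum_sj_s=Q+A$. By~\eqref{eq:lowtail} and Jensen's inequality, the conditional mean of $U$ is at least
\[
\sum_s\Pr(c_s\ge j_s+1)\ge\frac nK\sum_sw_se^{-j_s/b_s}\ge\frac nK\,e^{-\yb-A/B}.
\]
Since $A$ is independent of $\yb$ and $\E e^{-A/B}\ge e^{-\nu}$, we get $\av{e^{k-\yb}}\le K\eps e^k/n\le K\min\{1,\eps\}$. Both assumptions of Lemma~\ref{lem:crit} follow.

(b) If $\rho<\rho_0$, then $V/(2\eps)+Bk\le Kn$ and there is nothing to prove. Otherwise, consider the servers that satisfy~\eqref{eq:lowtail}. Over these servers, the average of $z_s$ is at most $K\Phi$ by~\eqref{eq:jensen}, and the average of $\E[\bar a_s\mid q]/b_s$ is at most $K$. As in (a), Jensen's inequality gives $\E[U\mid q]\ge(n/K)e^{-\yb-K_1\Phi}$ for a constant $K_1$. Hence
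\[
\E e^{k-\yb-K_1\Phi}\le K\min\{1,\eps\}.
\]
Lemma~\ref{lem:window} with $W=1$ gives $\E\Phi\le K$. Since $(k-\yb)_+\le K_1\Phi+e^{k-\yb-K_1\Phi}$, we get $\E(k-\yb)_+\le K$.

Now use the window $W=e^{-\eta(\yb-k)_+}$. For every $M>0$, Lemmas~\ref{lem:window} and~\ref{lem:anti} give
\[
\Pr(\yb\le k)\le\Pr(\yb\le k,\ \Phi\le M)+\frac{\E[W\Phi]}M\le Ke^{K_1M}\eps+\frac{K_2}M\big(\eps+\Pr(\yb\le k)\big),
\]
where $K$ and $K_2$ do not depend on $M$. Taking $M=2K_2$ gives $\Pr(\yb\le k)\le K\eps$, and Lemma~\ref{lem:crit} applies.
\end{proof}

\section{Discussion}

In regular systems with geometric service tails and load at least $1/2$, communication among dispatchers and migration of jobs together save only a constant number of rounds of mean response time over reweighted $\SCD$. The proof uses the optimization problem~\eqref{eq:obj} only through Lemma~\ref{lem:fill}.

Several questions remain. (1) Our additive constant is large and depends on the range of the rates, so the theorems do not say how much reweighting helps at moderate system sizes. Can the constant be made small? (2) We analyzed the estimate $\hat a=ma^{(d)}$, whereas the stability statement of~\cite{GVM} allows other estimates. Can a different estimate remove condition (R3), and so handle $m\gg n$ or very uneven dispatchers? (3) Our guarantees concern the mean. Does a similar additive guarantee hold for high percentiles of the response time?

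\begin{thebibliography}{99}\small
\bibitem{BW} S.~L. Bell and R.~J. Williams. Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: asymptotic optimality of a threshold policy. \emph{Ann. Appl. Probab.}, 11(3), 2001.
\bibitem{BFK} P.~Berenbrink, T.~Friedetzky, P.~Kling, F.~Mallmann-Trenn, L.~Nagel, and C.~Wastell. Self-stabilizing balls \& bins in batches. In \emph{PODC}, 2016. arXiv:1603.02188.
\bibitem{BMT} B.~B\"uke, A.~Mukhopadhyay, and \"O.~Tekin. Load balancing with individually heterogeneous servers. arXiv:2607.13748, 2026.
\bibitem{Dahlin} M.~Dahlin. Interpreting stale load information. In \emph{ICDCS}, 1999.
\bibitem{DR} D.~Dubhashi and D.~Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures \& Algorithms}, 13(2), 1998.
\bibitem{ES} A.~Eryilmaz and R.~Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. \emph{Queueing Systems}, 72, 2012.
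\bibitem{TWF} G.~Goren, S.~Vargaftik, and Y.~Moses. Distributed dispatching in the parallel server model. In \emph{DISC}, 2020. arXiv:2008.00793.
\bibitem{GVM} G.~Goren, S.~Vargaftik, and Y.~Moses. Stochastic coordination in heterogeneous load balancing systems. In \emph{PODC}, pages 403--414, 2021. arXiv:2105.09389.
\bibitem{GW} V.~Gupta and N.~Walton. Load balancing in the nondegenerate slowdown regime. \emph{Operations Research}, 67(1), 2019.
\bibitem{HM} D.~Hurtado-Lange and S.~T. Maguluri. Load balancing system under Join the Shortest Queue: many-server-heavy-traffic asymptotics. arXiv:2004.04826, 2020.
\bibitem{HVM} D.~Hurtado-Lange, S.~M. Varma, and S.~T. Maguluri. Logarithmic heavy traffic error bounds in generalized switch and load balancing systems. arXiv:2003.07821, 2020.
\bibitem{LS} D.~Los and T.~Sauerwald. Balanced allocations with incomplete information: the power of two queries. In \emph{ITCS}, 2022.
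\bibitem{LZ1} Y.~Luo and M.~Zubeldia. Heavy-traffic optimality of Skip-the-Longest-Queues in heterogeneous service systems. arXiv:2503.02982, 2025.
\bibitem{LZ2} Y.~Luo and M.~Zubeldia. Load balancing policies in heterogeneous systems: non-monotone stability and heavy-traffic optimality. arXiv:2510.14284, 2025.
\bibitem{MT} S.~Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Cambridge University Press, second edition, 2009.
\bibitem{PTW} Y.~Peres, K.~Talwar, and U.~Wieder. Graphical balanced allocations and the $(1+\beta)$-choice process. \emph{Random Structures \& Algorithms}, 47(4), 2015.
\bibitem{Shao} Q.-M. Shao. A comparison theorem on moment inequalities between negatively associated and independent random variables. \emph{J. Theoret. Probab.}, 13, 2000.
\bibitem{You} W.~You. Routing information and stationary limits in many-server load balancing. arXiv:2611.19766, 2026.
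\bibitem{ZS} X.~Zhou and N.~Shroff. A note on load balancing in many-server heavy-traffic regime. arXiv:2004.09574, 2020.
\bibitem{ZSW} X.~Zhou, N.~Shroff, and A.~Wierman. Asymptotically optimal load balancing in large-scale heterogeneous systems with multiple dispatchers. arXiv:2002.08908, 2020.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

Let $0<\theta\le\theta_0$, where $\theta_0\le1/(2\Gamma)$ is small enough in terms of $\Gamma$. The constants in Steps 1--3 do not depend on $\theta$, and we drop it as a subscript. Put $v_s=\mu_s/b_s\ge\Gamma^{-2}$, and
\[
\zeta_s=z_s+\frac{\bar a_s-c_s}{b_s},\qquad\tilde P=\sum_sw_se^{\theta\zeta_s},\qquad\tilde N=\sum_sw_se^{-\theta\zeta_s}.
\]

\T{Step 1: removing unused service.} We claim that
\begin{equation}\label{eq:refl}
P'\le1+e^{\theta(\omega-\beta)}\tilde P,\qquad N'\le e^{\theta(\beta-\omega)}\tilde N .
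\end{equation}
We have $\yb'=\yb+\beta-\omega+U/B$. If $q_s'=0$, then $z_s'\le0$. Otherwise $z_s'\le\zeta_s+\omega-\beta$. This proves the first inequality. For the second, let $I=\sum_sw_se^{-\theta y_s'}\le1$. Since $u_s>0$ forces $y_s'=0$, Jensen's inequality gives
\[
e^{-\theta\yb}\tilde N=I+\sum_sw_s\big(e^{\theta u_s/b_s}-1\big)\ge I+e^{\theta U/B}-1\ge Ie^{\theta U/B}.
\]
It remains to substitute $I=e^{-\theta\yb'}N'$.

\T{Step 2: conditioning on the arrivals.} Define
\begin{align*}
\hat P&=e^{2\theta R+K\theta^2}\big(e^{-\theta/\Gamma^2}P+2\sqrt N\big),\\
\hat N&=(1-\theta\alpha\nu+K\theta^2)N+\theta(R-\beta)(N^\pi+\alpha N)+\theta HP .
\end{align*}
We claim that, given $(q,a)$, both $\tilde P$ and $e^{\theta\omega}\tilde P$ have mean at most $\hat P$, and both $\tilde N$ and $e^{-\theta\omega}\tilde N$ have mean at most $\hat N$. The variables $c_s/b_s$ and $c_s/b_s-\omega$ are both light with mean $v_s$, so~\eqref{eq:light} treats the two versions alike. We also use~\eqref{eq:mgf} with $b_s(e^{\pm\theta/b_s}-1)\le\pm\theta+\Gamma\theta^2$.

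The first two means are at most $e^{K\theta^2}\sum_sw_s\exp\big(\theta(z_s-v_s+\frac32g_s)\big)$. Lemma~\ref{lem:fill} and $L\le\yb+h$ give $x_s\le(h+\Gamma-z_s)_+$, and hence
\begin{equation}\label{eq:gup}
g_s\le(h_*+\Gamma-z_s)_++R .
\end{equation}
If $z_s\ge h_*+\Gamma$, then $z_s-v_s+\frac32g_s\le z_s-\Gamma^{-2}+2R$. Otherwise it is at most $\frac32(h_*+\Gamma)-z_s/2+2R$. Since $\sum_sw_se^{-\theta z_s/2}\le\sqrt N$, we obtain the bound $\hat P$ for small $\theta$.

The other two means are at most $\sum_sw_se^{-\theta z_s}e^{\theta v_s+K\theta^2}e^{-\theta(1-\Gamma\theta)g_s}$. By~\eqref{eq:avg} and convexity,
\[
e^{-\theta(1-\Gamma\theta)g_s}\le1-(1-\Gamma\theta)\,\avd\big(1-e^{-\theta x_s^{(d)}}\big).
\]
Using $e^{\theta v_s+K\theta^2}\ge1$, $w_sv_s=\nu\pi_s$ and Lemma~\ref{lem:gain}, we bound these means by
\[
(1+K\theta^2)N+\theta\nu N^\pi-\theta H(N^\pi+\alpha N-P).
\]
This equals $\hat N$, because $\nu-H=R-\beta$.

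\T{Step 3: the drift.} Recall that $-\tau/2\le\E\beta\le0$, $\E R\le\tau/2$ and $N^\pi+\alpha N\le2\Gamma^4N$. By~\eqref{eq:refl}, Step~2 and~\eqref{eq:light},
\begin{align*}
\E[P'\mid q]&\le1+e^{2\tau\theta+K\theta^2}\big(e^{-\theta/\Gamma^2}P+2\sqrt N\big),\\
\E[N'\mid q]&\le\big(1-\theta\alpha\nu+2\Gamma^4\tau\theta+K\theta^2\big)N+K\theta P .
\end{align*}
Next, let $\mathcal A_\theta$ be the event that the arrivals are typical, $|\omega|\le\tau$, $\tilde P\le\hat P+1$ and $\tilde N\le\hat N+1$. On this event, \eqref{eq:refl} gives
\begin{align*}
P'&\le K+e^{5\tau\theta+K\theta^2}\big(e^{-\theta/\Gamma^2}P+2\sqrt N\big),\\
N'&\le K+e^{3\tau\theta}\big(1-\theta\alpha\nu+4\Gamma^4\tau\theta+K\theta^2\big)N+K\theta P .
\end{align*}
Let $\kappa=1/(32\Gamma^6)$. Both $\Gamma^{-2}-5\tau$ and $\alpha\nu-7\Gamma^4\tau$ are at least $4\kappa$. So for small $\theta$ and a constant $K_3$, the inequalities
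\[
P'\le(1-2\kappa\theta)P+3\sqrt N+K,\qquad N'\le(1-2\kappa\theta)N+K_3\theta P+K
\]
hold both in conditional expectation and on $\mathcal A_\theta$. Take $\Lambda=\max\{1,K_3/\kappa\}$. Since $3\Lambda\sqrt N\le\kappa\theta N+K/\theta$, in both senses
\begin{equation}\label{eq:both}
N'+\Lambda P'\le(1-\kappa\theta)(N+\Lambda P)+K/\theta .
\end{equation}
Now fix $\theta_0$, let $\delta=\kappa\theta_0/16$, and let $K_0\ge1$ bound the last term of~\eqref{eq:both} at $\theta=\theta_0/16$. Taking $\theta=\theta_0$ proves (a).

\T{Step 4: concentration.} Let $\theta=\theta_0/16$. By~\eqref{eq:both}, part (b) follows once we show $\Pr(\mathcal A_\theta^c\mid q)\le Kn^{-8}\Phi^2$. In view of~\eqref{eq:typ}, it suffices to condition on $q$ and on typical arrivals, and to bound the deviations of $\tilde P$ and $\tilde N$.

The counts $\bar a_s$ of independently placed jobs are negatively associated. This property is preserved by adjoining the independent variables $-c_s$, and by applying functions of disjoint blocks that are all nondecreasing or all nonincreasing~\cite{DR}. So the summands of $\tilde P$ are negatively associated, as are those of $\tilde N$. For centered negatively associated variables $Y_1,\dots,Y_n$, the Rosenthal inequality of Shao~\cite{Shao} gives
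\[
\E\Big|\sum_sY_s\Big|^{16}\le K\Big(\Big(\sum_s\E Y_s^2\Big)^8+\sum_s\E Y_s^{16}\Big)\le Kn^7\sum_s\E Y_s^{16}.
\]
For typical arrivals, \eqref{eq:gup} gives $g_s\le D_s+K$, and so $z_s+\frac32g_s\le|z_s|+K$. By~\eqref{eq:mgf} and~\eqref{eq:light}, $\E[e^{\pm\theta_0\zeta_s}\mid q,a]\le Ke^{\theta_0|z_s|}$. Since $w_s\le K/n$, the sixteenth central moments of $\tilde P$ and $\tilde N$ are at most
\[
Kn^7\sum_sw_s^{16}e^{\theta_0|z_s|}\le Kn^{-8}\Phi^2 .
\]
By Markov's inequality, the same bound holds for the probability that $\tilde P$ or $\tilde N$ exceeds its conditional mean by more than $1$. Together with Step~2, this proves (b).\qed

\section{Proof of Theorem~\ref{thm:var}(b)}\label{app:var}

Here $b_s=\mu_s$, and we may assume $\rho\ge1/2$. Constants $K'$ may depend on $n$, $m$, the service distributions and $\sup\E A^2$. Let $X=(\sum_sw_sz_s^2)^{1/2}$. We first show that $X$ is uniformly integrable over the family of stationary laws.

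Since $\sum_sw_sz_s=0$, we have $\min_sz_s\le-w_{\min}X$. Each dispatcher has $L-\yb\le\min_sz_s+h/w_{\min}$. Lemma~\ref{lem:fill} therefore gives
\[
\sum_sw_sz_sx_s\le h\big(-w_{\min}X+h/w_{\min}+1/\mu_{\min}\big).
\]
Taking positive parts does not increase a variance, so $(X')^2\le\sum_sw_s\zeta_s^2$, with $\zeta_s$ as in Appendix~\ref{app:drift}. Expand the square and use~\eqref{eq:avg}, $\E c_s/b_s=1$ and $\avd\E h_d=\rho$. This yields
\[
\E[(X')^2\mid q]\le X^2-w_{\min}X+K' .
\]
By the comparison principle, $\E X$ is bounded. Since $X'-X\le((X')^2-X^2)/(2X)$, there is also a constant $M_0$ such that $\E[X'-X\mid q]\le-w_{\min}/4$ whenever $X\ge M_0$.

Let $Y=(A+C)/\mu_{\min}$, so that $|X'-X|\le Y$. For $M\ge M_0$,
\[
(X'-M)_+^2-(X-M)_+^2\le2(X-M)_+(X'-X)+Y^2\one\{X+Y>M\}.
\]
The comparison principle gives $\frac12w_{\min}\,\E(X-M)_+\le\E[Y^2\one\{X+Y>M\}]$. The right side tends to zero uniformly as $M\to\infty$, because $Y^2$ is uniformly integrable and $\E(X+Y)$ is bounded. Hence $X$ is uniformly integrable.

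If $U>0$, then some queue is empty in the next round, and so $\yb'\le X'/\sqrt{w_{\min}}$. Therefore
\[
Q'U+U^2\le K'(X+Y)\,C\,\one\{U>0\}.
\]
The variable $(X+Y)C$ is uniformly integrable, since $X$ is independent of $C$ and $YC\le\mu_{\min}Y^2$. Also $\Pr(U>0)\le\E U=\eps\to0$. Thus $\E[Q'U]$ and $\E U^2$ tend to zero, and~\eqref{eq:id} gives $\Qbar(\SCD)=V/(2\eps)+o(1/\eps)$.

Finally, every centralized policy has $Q'\ge(Q+\xi)_+$. Its cost is therefore at least that of a single server with service $C$. The result just proved, applied with $n=1$, shows that this cost is $V/(2\eps)+o(1/\eps)$. Since $\OPT\le\Qbar(\SCD)$, the claim for $\OPT$ follows.\qed

\end{document}
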